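# How Many Runs Is a Random Canary Worth? Sharp Limits for Auditing Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent privacy audits insert $K$ independent random canaries so that each training run yields $K$ tests. We prove sharp limits on the resulting gain for claims of pure $\varepsilon$-differential privacy, with finite canary and output spaces.

First, we prove a direct-sum theorem for *ratio audits*, whose validity rests only on likelihood-ratio bounds. These include the standard one-run audit and the replace-one lifted audit. For every mechanism, one run of a ratio audit carries at most as much evidence, in KL divergence, as $K$ single-canary runs.

Second, every audit with independent canaries obeys the same bound if it must refute $2\varepsilon$, and the factor two is optimal. For each $1<\lambda<2$, we construct a mechanism on which one run refutes $\lambda\varepsilon$, while ratio audits and single-canary audits need $e^{\Omega(K)}$ runs to refute $\varepsilon$.

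Third, for fixed $\varepsilon$ and confidence level, ratio audits with $n$ runs cannot resolve the privacy parameter beyond order $1/\sqrt{nK}$ on any mechanism. For general audits the limit is $1/(K\sqrt n)$, and independent canaries attain it on a mechanism that we construct.

## 1 Introduction

Differential privacy (DP) [3] bounds how much one record can affect the output of an algorithm. An audit tries to refute a claimed bound by running the algorithm on chosen inputs. The classical audit varies a single record, called a canary, and estimates $\varepsilon$ to within order $1/\sqrt n$ from $n$ runs. This is expensive when each run trains a model.

Pillutla et al. [1] proposed using $K$ independent random canaries in every run. If the $K$ test statistics are nearly uncorrelated, the leading term of their confidence intervals is $1/\sqrt{nK}$. Steinke, Nasr and Jagielski [2] used independent canaries to audit with a single run. In both works, the ideal case is that $K$ canaries behave like $K$ independent runs.

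These analyses do not show that this case is the best possible. The output can depend on the canaries jointly, a test can use all of them at once, and group privacy supplies further inequalities. We therefore ask: *how many runs can $K$ independent canaries replace?*

The answer depends on which facts about a private mechanism the audit uses. One fact is that likelihoods at neighboring inputs are close. Another is that the output probabilities sum to one at every input, including inputs that are never run.

**Contributions.** Throughout, the canary and output spaces are finite. Claims are of pure DP unless a $\delta$ is specified.

1. **A direct-sum theorem.** For every mechanism, audits that use only the first fact save at most a factor $K$ in runs, in the limit of high confidence (§3). The constant is exact. The proof extends the tensorization of entropy to the KL distance from log-Lipschitz distributions.

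2. **An exact factor of two.** General audits with independent canaries obey this bound when the claim is doubled. With any smaller multiplier, they can gain exponentially (§4). Our audit uses the second fact, at inputs that it almost never draws.

3. **The optimal resolution.** For fixed $\varepsilon$ and confidence level, $1/\sqrt{nK}$ is a barrier for the first class of audits on every mechanism. For general audits the barrier is $1/(K\sqrt n)$. On a suitable mechanism, independent canaries attain it for every $n\ge1$ (§5).

The impossibility results apply to all mechanisms. The mechanisms witnessing the separations are built from random codes and are not computationally efficient.

## 2 Background

We fix the training data other than the canaries and treat it as part of the mechanism. An input is a vector $x\in\mathcal X=\mathcal Z_1\times\dots\times\mathcal Z_K$. Two inputs are *neighbors* if they differ in one coordinate. Taking $\mathcal Z_i=\{0,1\}$ models the inclusion of the $i$th canary, and a general $\mathcal Z_i$ models its replacement.

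**Definition 1 (Differential privacy).** A mechanism $M(y\mid x)$ with outputs in $\mathcal Y$ is $(\varepsilon,\delta)$-DP if $M(R\mid x)\le e^\varepsilon M(R\mid x')+\delta$ for all neighbors $x,x'$ and all $R\subseteq\mathcal Y$. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Audits with independent canaries.** A *design* is a product distribution $\pi=\pi_1\otimes\dots\otimes\pi_K$ with full support. Each run gives an independent sample from
$$J_M(x,y)=\pi(x)M(y\mid x).$$
An *audit* of the claim $\varepsilon$ at level $\beta\in(0,1/2)$ is a possibly randomized test on $n$ runs that rejects each $\varepsilon$-DP mechanism with probability at most $\beta$. It *refutes* the claim on $M$ if it rejects $M$ with probability at least $1/2$. A lower confidence bound $\hat\varepsilon$ gives such a test by rejecting when $\hat\varepsilon>\varepsilon$. The audit may be tailored to $M$.

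**Single-canary audits.** A *line* is the set of inputs obtained by fixing $x_{-i}$ and varying $x_i$. We write $M_{i,x_{-i}}$ for the restriction of $M$ to this line. A single-canary audit uses inputs from one line.

**Notation.** Logarithms are natural, and $\mathrm{TV}$ is total variation distance. We write $x^{i\to z}$ for $x$ with coordinate $i$ set to $z$, and identify bit vectors with subsets of $[K]$. Let $k_\beta=\mathrm{KL}(\mathrm{Ber}(1/2)\,\|\,\mathrm{Ber}(\beta))>0$.

**Related work.** Later audits improve the analysis of per-canary guesses or scores [5, 7, 8], or the design of canaries [9]. Keinan, Shenfeld and Ligett [6] characterize the asymptotic efficacy of one-run guessing audits. Our bounds cover any number of runs and tests that need not be built from guesses. Appendix A gives further comparisons and the sources of our techniques.

## 3 A Direct-Sum Theorem for Auditing with Multiple Canaries

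We first isolate the property that the audits of [1, 2] use (§3.1). We then express the cost of an audit as a divergence (§3.2) and bound that divergence (§3.3). Proofs are in Appendix B.

### 3.1 From DP to Ratio Laws

**Definition 2 (Ratio audit).** A probability distribution $J$ on $\mathcal X\times\mathcal Y$ is an *$\varepsilon$-ratio law* if
$$\frac{J(x,y)}{\pi(x)}\le e^\varepsilon\,\frac{J(x',y)}{\pi(x')}\qquad\text{for all }y\text{ and all neighbors }x,x'.$$
A *ratio audit* is an audit that keeps its level when the runs are drawn independently from any $\varepsilon$-ratio law.

The joint laws of $\varepsilon$-DP mechanisms are exactly the $\varepsilon$-ratio laws whose $x$-marginal is $\pi$.

At $\delta=0$, the audit of [2] is a ratio audit. Its analysis uses only a bound on the odds of each inclusion bit, given the output and the earlier bits.

The replace-one lifted audit of [1, Appendix B.2], with Bernstein intervals and $\delta=0$, is also a ratio audit. A ratio law satisfies $J(x,y)\pi_i(z)\le e^\varepsilon J(x^{i\to z},y)\pi_i(x_i)$. For rejection sets $R(\cdot)$ and a fresh canary $z\sim\pi_i$, summing gives
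$$\mathbb P\big(y\in R(x_i)\big)\le e^\varepsilon\,\mathbb P\big(y\in R(z)\big).$$
That audit tests the average of these inequalities over $i$.

### 3.2 From Runs to Evidence

Define the *evidence per run* for general audits and for ratio audits as
$$I(M,\varepsilon)=\min_{M'\ \varepsilon\text{-DP}}\mathrm{KL}(J_M\|J_{M'}),\qquad I_r(M,\varepsilon)=\min_{J\ \varepsilon\text{-ratio law}}\mathrm{KL}(J_M\|J).$$
Clearly $I_r\le I$. The following standard lemma gives these quantities their meaning.

**Lemma 3.** *An audit that refutes $\varepsilon$ on $M$ at level $\beta$ satisfies $n\,I(M,\varepsilon)\ge k_\beta$. If $I(M,\varepsilon)>0$, the least number of runs that suffices is $(1+o(1))\log(1/\beta)/I(M,\varepsilon)$ as $\beta\to0$. Both statements hold for ratio audits with $I_r$ in place of $I$.*

### 3.3 From a Single Canary to $K$ Canaries

Let $I_1(M,\varepsilon)=\max_{i,x_{-i}}I(M_{i,x_{-i}},\varepsilon)$, where the single canary is drawn from $\pi_i$.

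**Theorem 4 (Direct sum).** *For every mechanism $M$, every product design and every $\varepsilon>0$,*
$$I(M,2\varepsilon)\;\le\;I_r(M,\varepsilon)\;\le\;\sum_{i=1}^K\mathbb E_{x\sim\pi}\,I_r(M_{i,x_{-i}},\varepsilon)\;\le\;K\,I_1(M,\varepsilon).$$
*The middle inequality is an equality if $M(y\mid x)=\prod_iM_i(y_i\mid x_i)$.*

The mechanism need not be private, and its canaries may interact arbitrarily. By Lemma 3, as $\beta\to0$, a single canary can match any ratio audit using at most $K+o(1)$ times as many runs.

The main step is an inequality for the posterior distribution of the canaries. Call a distribution $\nu$ on $\mathcal X$ *$t$-smooth* if $\nu(x)/\pi(x)\le e^t\nu(x')/\pi(x')$ for all neighbors, and put
$$\Phi_t(\mu)=\min_{\nu\ t\text{-smooth}}\mathrm{KL}(\mu\|\nu).$$
We use the same notation on one coordinate, with reference measure $\pi_i$.

**Theorem 5 (Tensorization).** *For every distribution $\mu$ on $\mathcal X$ and every $t>0$,*
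$$\Phi_t(\mu)\le\sum_{i=1}^K\mathbb E_{x\sim\mu}\,\Phi_t\big(\mu(\cdot\mid x_{-i})\big).$$

Letting $t\to0$ recovers the classical tensorization of entropy [12]. For $t>0$, the difficulty is that smoothing $\mu$ along one line can violate constraints on crossing lines. We lower $t$ continuously, and find a perturbation for each coordinate that worsens no tight constraint in any other coordinate.

## 4 Auditing Through Inputs That Are Never Run

We now show that the factor two in Theorem 4 is necessary. Let $\pi$ be uniform on $\{0,1\}^K$. Fix words $w_1,\dots,w_N\in\{0,1\}^K$ and an integer $a\le K$. An output is either $\bot$ or a pair $(j,A)$ with $j\in[N]$, $A\subseteq[K]$ and $|A|=a$. For a pair, the auditor records
$$U=|(x\oplus w_j)\cap A|,\qquad V=|(x\oplus w_j)\setminus A|.$$

**Lemma 6.** *Let $M'$ be $(t,\delta)$-DP. For $0\le u_0\le u\le a$ and $0\le v\le K-a$,*
$$J_{M'}(U=u,V=v)\;\le\;e^{t(u-u_0)}\,\frac{\binom au}{\binom a{u_0}}\cdot\frac{N\binom K{u_0+v}}{2^K}\;+\;K2^Ke^{tK}\delta.$$

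The proof moves $x$ toward $w_j$ by group privacy, and then uses normalization at the inputs it reaches. In our applications, those inputs have exponentially small total probability under $\pi$. A ratio law can place too much mass on them at almost no cost, whereas a mechanism cannot.

**Theorem 7 (The factor two is optimal).** *For every $\varepsilon>0$ and $\lambda\in(1,2)$, there are $c,C>0$ such that, for all large $K$, some mechanism $M$ on $\{0,1\}^K$ and some event $E$ have the following properties.*

*(a) Under the uniform design, $J_M(E)\ge1-e^{-cK}$, while $J_{M'}(E)\le e^{-cK}$ for every $(\lambda\varepsilon,e^{-CK})$-DP mechanism $M'$. Thus one run refutes $\lambda\varepsilon$.*

*(b) $M$ is $(\varepsilon,e^{-cK})$-DP. At any fixed level, refuting $\varepsilon$ takes $e^{\Omega(K)}$ runs for every single-canary audit, and for every ratio audit under every product design.*

The proofs are in Appendix C. The mechanism is a truncated exponential mechanism [19], which selects $(j,A)$ with weight $\exp(-\varepsilon|x\oplus w_j\oplus A|)$.

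To see the source of the factor, take $A$ small. Given the output, a bit in $A$ differs from $w_j$ with odds about $e^\varepsilon$. Given only $j$, the odds are about $e^{-\varepsilon}$. We use barely enough words to cover the cube at the required distance, so a competing mechanism has little freedom in choosing $j$. It must produce the change of nearly $e^{2\varepsilon}$ through its choice of $A$.

## 5 The Optimal Resolution of an Audit

We next ask how small an understatement of $\varepsilon$ can be detected. Proofs are in Appendix D.

**Theorem 8 (Resolution).** *Fix $\varepsilon>0$ and a level $\beta$.*

*(a) If a ratio audit refutes $\varepsilon-\Delta\ge0$ on an $\varepsilon$-DP mechanism, then $\Delta\ge\sqrt{8k_\beta/(nK)}$.*

*(b) If any audit does so, then $\Delta\ge e^{-\varepsilon}\sqrt{2k_\beta}/(K\sqrt n)$. This holds even if the inputs in $\mathcal X$ are chosen adaptively, with dependent coordinates.*

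*(c) There is $B=B(\varepsilon,\beta)$ such that the following holds for all large $K$. Some mechanism on $\{0,1\}^K$ has smallest privacy parameter $\varepsilon_K\in[\varepsilon-O(1/K),\varepsilon]$. For every $n\ge1$, an audit with the uniform design rejects the claim $\varepsilon_K-B/(K\sqrt n)$ on this mechanism with probability at least $1-\beta$.*

Randomized response attains the order in (a). At the gap in (c), every ratio audit needs $\Omega(Kn)$ runs by (a). Every single-canary audit needs $\Omega(K^2n)$ runs, by (b) applied to a line. On this mechanism, $K$ independent canaries therefore replace order $K^2$ runs.

Part (c) follows from a task on uniformly random data that has a very sharp threshold in $\varepsilon$.

**Proposition 9.** *For every $\varepsilon>0$ and $\gamma\in(0,1/4)$, there are $c,C>0$ such that, for all large $K$, some event $E$ has the following properties under the uniform design on $\{0,1\}^K$. Some $\varepsilon$-DP mechanism has $J_M(E)\ge1-2\gamma$. For $0\le\Delta\le\varepsilon$, every $(\varepsilon-\Delta)$-DP mechanism has $J_{M'}(E)\le Ce^{-cK\Delta}$.*

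**Claims with $\delta>0$.** For fixed positive $\delta$, even per-canary guesses can beat $1/\sqrt{nK}$.

**Proposition 10.** *Fix $\varepsilon>0$, $\delta\in(0,1)$ and a level $\beta$. There is $c>0$ such that, for all large $K$, some mechanism on $\{0,1\}^K$ has smallest parameter $\varepsilon_K=\varepsilon+O(1/K)$ at this $\delta$ and the following property. For $2\le n\le e^{cK}$, the fraction of correctly guessed uniform bits yields a valid lower confidence bound. With probability at least $1-\beta$, this bound is at least*
$$\varepsilon_K-O\!\left(\frac1{K\sqrt n}+\frac1n\right).$$

## 6 Conclusion

For pure DP and ratio audits, the factor $K$ sought in [1] is the largest possible gain in evidence from $K$ independent canaries. Audits that use normalization at unseen inputs can do more. They can resolve $\varepsilon$ to order $1/(K\sqrt n)$, and they can detect in one run a violation that ratio audits need exponentially many runs to find. Doubling the claim removes this advantage.

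Our separations use specially constructed mechanisms. We leave open whether the same idea gives efficient, stronger audits of DP-SGD.

# Appendix

## A Related Work

**Limits of auditing.** Gilbert and McMillan [10] and Kim et al. [11] prove worst-case lower bounds for auditing a pair of datasets. Xiang et al. [7] study one-run audits as bit transmission. Jagielski et al. [4] apply group privacy to repeated canaries, comparing datasets that are actually run. We know of no earlier direct-sum theorem for auditing, and of no earlier pure-DP audit with independent canaries and error $o(1/\sqrt{nK})$.

**Sources of our techniques.** Lemma 3 combines the Chernoff–Stein lemma with the reverse information projection [13]. Theorem 5 is in the spirit of local-to-global inequalities for testing the Lipschitz property [14, 15] and monotonicity [16], which concern other distances. The equality case of Theorem 4 uses the sequential conditioning of [2].

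Lemma 6 is a packing argument in the tradition of [17]. De [18] used packing to separate pure from approximate DP. The loss of a factor two under normalization is familiar from [19, 20]. Our addition is that the whole factor can be certified from one uniformly random input. We select the words $w_j$ by the soft-covering method [21].

## B Proofs for Section 3

### B.1 Proof of Lemma 3

Both null families are compact and convex. Both contain the product of $\pi$ and the output marginal of $J_M$. Hence a minimizer $J^*$ exists and has finite divergence.

Data processing, applied to the decision of the audit under $J_M$ and $J^*$, gives $n\,\mathrm{KL}(J_M\|J^*)\ge k_\beta$. The Chernoff–Stein lemma for the same pair gives the asymptotic lower bound.

For the upper bound, let $L=J_M/J^*$ on the support of $J_M$, and $L=0$ elsewhere. Differentiating the divergence along the segment from $J^*$ to any null law $J$ gives $\mathbb E_JL\le1$. By Markov's inequality, rejecting when the product of $L$ over the runs reaches $1/\beta$ has level $\beta$. Since $\mathbb E_{J_M}\log L=\mathrm{KL}(J_M\|J^*)$, the law of large numbers completes the proof. ∎

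### B.2 Proof of Theorem 5

Call $\psi:\mathcal X\to\mathbb R$ *$t$-Lipschitz* if it changes by at most $t$ between neighbors. Writing $\nu\propto\pi e^\psi$, we have
$$\Phi_t(\mu)=\min_{\psi\ t\text{-Lipschitz}}\Big[\mathrm{KL}(\mu\|\pi)-\mathbb E_\mu\psi+\log\mathbb E_\pi e^\psi\Big].\tag{1}$$
The minimum is attained, since the feasible set is compact modulo constants. The program is jointly convex in $(\psi,t)$, so $\Phi_t(\mu)$ is convex in $t$. Mixing $\mu$ with a small amount of $\pi$ shows that $\Phi_t(\mu)\to0$ as $t\to\infty$.

**Step 1: One coordinate.** Let $\rho$ be a distribution on $\mathcal Z_i$ with density $f$ relative to $\pi_i$. By continuity, there is $\alpha>0$ for which
$$f^*=\min\{e^t\alpha,\max\{\alpha,f\}\}$$
is a probability density. Its law $\rho^*$ is $t$-smooth. Put $W_t(\rho)=\mathrm{TV}(\rho,\rho^*)$.

We have $f^*=e^t\alpha$ where $f>f^*$, and $f^*=\alpha$ where $f<f^*$. Therefore
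$$\mathbb E_\rho\log f^*=\mathbb E_{\rho^*}\log f^*+tW_t(\rho).$$
Let $f'$ be the density of a $(t-s)$-smooth law, where $0\le s\le t$. The oscillation of $\log f'$ is at most $t-s$. Together with Gibbs' inequality, this gives
$$\mathbb E_\rho\log f'\le\mathbb E_{\rho^*}\log f'+(t-s)W_t(\rho)\le\mathbb E_\rho\log f^*-sW_t(\rho).$$
Consequently,
$$\Phi_{t-s}(\rho)\ge\Phi_t(\rho)+sW_t(\rho).\tag{2}$$

**Step 2: A perturbation.** Let $\psi$ attain (1), and let $\nu\propto\pi e^\psi$. Write $x\Rightarrow x'$ if $x,x'$ are neighbors and $\psi(x)-\psi(x')=t$.

Call a line *active* if the oscillation of $\psi$ on it equals $t$. On an active line in direction $i$, let $Z^+$ and $Z^-$ be the sets of letters where $\psi$ is largest and smallest. Set
$$r=\frac{e^t\pi_i(Z^+)}{e^t\pi_i(Z^+)+\pi_i(Z^-)},\qquad
\varphi_i(x)=\begin{cases}1-r,&x_i\in Z^+,\\-r,&x_i\in Z^-,\\0,&\text{otherwise.}\end{cases}$$
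On inactive lines put $\varphi_i=0$. We claim that $\varphi=\sum_i\varphi_i$ satisfies
$$\varphi(x)-\varphi(x')\ge1\qquad\text{whenever }x\Rightarrow x'.\tag{3}$$

Suppose $x$ and $x'$ differ in coordinate $j$. Then $\varphi_j(x)-\varphi_j(x')=1$, so it suffices to show that $\varphi_i(x)\ge\varphi_i(x')$ for $i\ne j$. Define
$$\xi(z)=\psi(x^{i\to z})-\psi(x),\qquad\xi'(z)=\psi\big((x')^{i\to z}\big)-\psi(x').$$
Both functions vanish at $x_i$ and have oscillation at most $t$. Moreover $\xi\le\xi'$, because
$$\psi(x^{i\to z})-\psi\big((x')^{i\to z}\big)\le t=\psi(x)-\psi(x').$$
There are three cases.

- Suppose $\varphi_i(x')>0$. Then $\xi'$ has maximum $0$ and minimum $-t$. Since $\xi\le\xi'$, so does $\xi$.
- Suppose $\varphi_i(x)<0$. Then $\xi$ has minimum $0$ and maximum $t$. Since $\xi\le\xi'$, so does $\xi'$.
- Otherwise $\varphi_i(x)\ge0\ge\varphi_i(x')$, as required.

In the first two cases, both lines are active, and $x_i$ lies in $Z^+$ for both or in $Z^-$ for both. Since $\xi\le\xi'$ and their extreme values agree, passing from $x$ to $x'$ can only enlarge $Z^+$ and shrink $Z^-$. Thus $r$ cannot decrease, and $\varphi_i(x)\ge\varphi_i(x')$. This proves (3).

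**Step 3: Its cost.** Fix an active line. Every $t$-smooth law $\sigma$ on it satisfies $\sigma(Z^+)\pi_i(Z^-)\le e^t\sigma(Z^-)\pi_i(Z^+)$, which says that $\mathbb E_\sigma\varphi_i\le0$. Equality holds for the conditional law of $\nu$. Hence $\mathbb E_\nu\varphi=0$.

On each line in direction $i$, the oscillation of $\varphi_i$ is at most one. So for any law $\rho$ on that line,
$$\mathbb E_\rho\varphi_i\le\mathbb E_{\rho^*}\varphi_i+W_t(\rho)\le W_t(\rho).$$
Let $G(t)$ be the right side of Theorem 5. Apply the last bound and (2) to the conditional laws of $\mu$, and sum over $i$. This gives
$$s\,\mathbb E_\mu\varphi\le G(t-s)-G(t).\tag{4}$$

**Step 4: Integration.** For small $s>0$, the function $\psi-s\varphi$ is $(t-s)$-Lipschitz. This follows from (3) on tight edges, and the finitely many other edges have slack. Substituting it in (1) and using (4),
$$\Phi_{t-s}(\mu)-\Phi_t(\mu)\le s(\mathbb E_\mu\varphi-\mathbb E_\nu\varphi)+O(s^2)\le G(t-s)-G(t)+O(s^2).$$
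So $G(t)-\Phi_t(\mu)$ has a nonpositive left derivative at every $t>0$. As a difference of convex functions, it is locally Lipschitz, and is therefore nonincreasing. It tends to zero at infinity, so it is nonnegative. ∎

### B.3 Proof of Theorem 4

Let $J$ be an $\varepsilon$-ratio law. Its marginal $J_X$ is $\varepsilon$-smooth, so $M'(y\mid x)=J(x,y)/J_X(x)$ is $2\varepsilon$-DP. The chain rule gives
$$\mathrm{KL}(J_M\|J)=\mathrm{KL}(\pi\|J_X)+\mathrm{KL}(J_M\|J_{M'}),$$
which proves the first inequality.

A ratio law consists of an arbitrary output marginal and an $\varepsilon$-smooth posterior for each output. Writing $\mu_y$ for the posterior under $J_M$, the chain rule gives $I_r(M,\varepsilon)=\mathbb E_y\Phi_\varepsilon(\mu_y)$. In the same way,
$$\mathbb E_{x\sim\pi}I_r(M_{i,x_{-i}},\varepsilon)=\mathbb E_{(x,y)\sim J_M}\Phi_\varepsilon\big(\mu_y(\cdot\mid x_{-i})\big).$$
Theorem 5 now gives the second inequality. The third follows from $I_r\le I$.

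For a product mechanism, each posterior is a product $\mu=\bigotimes_i\mu_i$. Let $\nu_i$ attain $\Phi_\varepsilon(\mu_i)$, and put $L_i=\mu_i/\nu_i$. As in B.1, $L_i$ has mean at most one under every $\varepsilon$-smooth law. If $\nu$ is $\varepsilon$-smooth, so is its conditional law of $x_i$ given $x_1,\dots,x_{i-1}$. Hence $\mathbb E_\nu\prod_iL_i\le1$. Jensen's inequality gives
$$\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu\log\prod_iL_i=\sum_i\Phi_\varepsilon(\mu_i),$$
which proves equality. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 6

First let $\delta=0$, and fix $(j,A)$. Choose a uniform $x$ with statistics $(u,v)$, and flip a uniformly chosen set of $u-u_0$ coordinates in $(x\oplus w_j)\cap A$. The result $x'$ is uniform among inputs with statistics $(u_0,v)$. The sizes of these two sets of inputs have ratio $\binom au/\binom a{u_0}$. Group privacy therefore gives
$$\sum_{x:\,(U,V)=(u,v)}M'(j,A\mid x)\le e^{t(u-u_0)}\frac{\binom au}{\binom a{u_0}}\sum_{x':\,|x'\oplus w_j|=u_0+v}M'(j,A\mid x').$$
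Sum over $A$, using $\sum_AM'(j,A\mid x')\le1$. Then sum over $j$ and divide by $2^K$.

For $\delta>0$, the positive parts of the errors in the pointwise group privacy inequality sum over outputs to at most $Ke^{tK}\delta$ for each pair $(x,x')$. There are at most $4^K$ pairs, so the additional term is at most $K2^Ke^{tK}\delta$. ∎

### C.2 A Common Construction

Suppose we are given distributions $\mu_A$ on $\{0,1\}^K$, where $\mu_A(S)$ is a fixed function of $U=|S\cap A|$ and $V=|S\setminus A|$. The law of $(U,V)$ is then the same for every $A$ of size $a$. Define
$$J(x,(j,A))=\frac{\mu_A(x\oplus w_j)}{N\binom Ka},\qquad F(m)=\frac{2^K\,\mathbb P(U+V=m)}{N\binom Km}.$$
The average of $\mu_A$ over $A$ is permutation invariant. Hence, with $d_j=|x\oplus w_j|$,
$$2^K\sum_AJ(x,(j,A))=F(d_j).\tag{5}$$
We draw the words independently and uniformly. For fixed $x$, the $d_j$ are then independent, and
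$$\sum_j\mathbb E\big[F(d_j)\mathbf 1\{d_j=m\}\big]=\mathbb P(U+V=m).\tag{6}$$

We use Bernstein's inequality in the following form. A sum of independent variables in $[0,b]$, with total mean at most one, deviates from its mean by more than $r\le1$ with probability at most $2e^{-r^2/(3b)}$.

### C.3 Proof of Theorem 7

**Parameters.** Let $H$ be the binary entropy, $p=e^\varepsilon/(1+e^\varepsilon)$ and $q=1-p$. Then $H'(q)=\varepsilon=-H'(p)$. Choose $\alpha\in(0,1/2)$ so small that $s=\alpha p+(1-\alpha)q$ satisfies $\varepsilon+H'(s)>\lambda\varepsilon$. Define
$$\Psi_d(\bar u,\bar v)=\lambda\varepsilon d+\alpha H\!\Big(\frac{\bar u}\alpha\Big)-\alpha H\!\Big(\frac{\bar u-d}\alpha\Big)+H(\bar u+\bar v-d)-H(s).$$
At the point $(\alpha p,(1-\alpha)q)$, this vanishes for $d=0$ and has derivative $\lambda\varepsilon-\varepsilon-H'(s)<0$ in $d$.

Fix a small $d>0$ for which $\Psi_d$ is negative at that point. Then fix $\gamma>0$ so small that $\Psi_d$ is defined and at most $-3\gamma$ on the square $Q$ of half-width $\gamma$ around it. Set
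$$a=\lfloor\alpha K\rfloor,\qquad N=\big\lceil2^Ke^{(\gamma-H(s))K}\big\rceil,\qquad E=\{(U/K,V/K)\in Q\}.$$

**Validity.** Apply Lemma 6 with $t=\lambda\varepsilon$ and $u_0=u-\lfloor dK\rfloor$. By Stirling's formula, its main term is
$$\exp\big(K\Psi_d(u/K,v/K)+\gamma K+o(K)\big)\le e^{-2\gamma K+o(K)},$$
uniformly on $Q$. Sum over at most $(K+1)^2$ pairs $(u,v)$. If $C$ is large enough, every $(\lambda\varepsilon,e^{-CK})$-DP mechanism has $J_{M'}(E)\le e^{-\gamma K}$ for large $K$.

**The mechanism.** Under $\mu_A$, let the bits be independent, with mean $p$ on $A$ and mean $q$ elsewhere. Then $J$ is an $\varepsilon$-ratio law, and $J(E)=1-e^{-\Omega(K)}$ by Hoeffding's inequality.

Choose $\eta>0$ such that $H(r)\ge H(s)-\gamma/2$ whenever $|r-s|\le2\eta$. Let
$$\mathcal W=\{m:|m-sK|\le\eta K\},\qquad\mathcal W^+=\{m:|m-sK|\le\eta K+1\}.$$
For large $K$, we have $F\le e^{-\gamma K/3}$ on $\mathcal W^+$. By (6), both sums
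$$\sum_jF(d_j)\mathbf 1\{d_j\in\mathcal W\},\qquad\sum_jF(d_j)\mathbf 1\{d_j\in\mathcal W^+\}$$
have mean $1-e^{-\Omega(K)}$. Each deviates from its mean by more than $e^{-\gamma K/9}$ with probability at most $2\exp(-e^{\gamma K/9}/3)$. By a union bound, we can fix words for which both sums lie in $[1-\zeta,1+\zeta]$ for every $x$, where $\zeta=e^{-\Omega(K)}$. Define
$$M(j,A\mid x)=\frac{2^KJ(x,(j,A))\,\mathbf 1\{d_j\in\mathcal W^+\}}{1+\zeta},$$
and give the remaining probability to $\bot$. By (5), this is a mechanism.

The common mass of $J_M$ and $J$ is at least $(1-\zeta)/(1+\zeta)$. So $\mathrm{TV}(J_M,J)\le2\zeta$, and (a) follows.

Now let $x,x'$ be neighbors. If $d_j\in\mathcal W$ at $x$, then $d_j\in\mathcal W^+$ at $x'$, so $M(j,A\mid x)\le e^\varepsilon M(j,A\mid x')$. All other outputs have total probability at most $2\zeta$ at $x$. Hence $M$ is $(\varepsilon,2\zeta)$-DP.

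**Lower bounds.** We use the following result of [22]. Every $(\varepsilon,\delta)$-DP mechanism on one bit is a post-processing of a fixed mechanism. That mechanism reveals the bit with probability $\delta$, otherwise applies $\varepsilon$-randomized response, and reports which case occurred.

Replace the revealed bit by an independent draw from $\pi_i$. The result is $\varepsilon$-DP, and its output law at each input moves by at most $\delta$ in total variation. With $\delta=2\zeta$, a single-canary audit therefore needs $n\ge(1/2-\beta)/(2\zeta)$.

The same replacement has KL cost at most $\delta\log2$, for any $\pi_i$. So $I_1(M,\varepsilon)\le2\zeta\log2$. By Theorem 4 and Lemma 3, a ratio audit needs $n\ge k_\beta/(2K\zeta\log2)$ under every product design. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 8(a) and (b)

Refutation requires $\Delta>0$, so assume $0<\Delta\le\varepsilon$.

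**(a)** A one-coordinate conditional posterior $\rho$ of an $\varepsilon$-DP mechanism has a density $f$ whose logarithm has oscillation at most $\varepsilon$. Put $\theta=\Delta/\varepsilon$. The law $\rho'$ with density proportional to $f^{1-\theta}$ is $(\varepsilon-\Delta)$-smooth. By Hoeffding's lemma,
$$\mathrm{KL}(\rho\|\rho')=\log\mathbb E_\rho e^{-\theta(\log f-\mathbb E_\rho\log f)}\le\Delta^2/8.$$
Theorem 5, or its classical case if $\Delta=\varepsilon$, gives $I_r(M,\varepsilon-\Delta)\le K\Delta^2/8$. Now apply Lemma 3.

**(b)** Put $\tau=\min\{1,\Delta/(1-e^{-\varepsilon})\}$. Let $M'$ reset each coordinate to a fixed letter independently with probability $\tau$, and then run $M$. We claim that $M'$ is $(\varepsilon-\Delta)$-DP. This is clear if $\tau=1$.

Otherwise, take two neighbors and condition on the resets in the coordinates where they agree. Their likelihoods have the form $(1-\tau)\ell+\tau\ell_0$ and $(1-\tau)\ell'+\tau\ell_0$, where $\ell,\ell',\ell_0$ are pairwise within a factor $e^\varepsilon$. If $\ell\le\ell'$, the first likelihood is at most the second. If $\ell>\ell'$, their ratio is largest at $\ell'=\ell_0=e^{-\varepsilon}\ell$, where it equals
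$$e^\varepsilon\big(1-\tau(1-e^{-\varepsilon})\big)\le e^{\varepsilon-\Delta}.$$
This proves the claim.

Group privacy and the binomial law of the number of resets give
$$e^{-\varepsilon K\tau}\le\frac{M'(y\mid x)}{M(y\mid x)}\le\big(1+\tau(e^\varepsilon-1)\big)^K.$$
The log-ratio is therefore at most $e^\varepsilon K\Delta$ in absolute value. Hoeffding's lemma gives $\mathrm{KL}(M(\cdot\mid x)\|M'(\cdot\mid x))\le e^{2\varepsilon}K^2\Delta^2/2$ for every $x$. By the chain rule and data processing, any adaptive audit needs $ne^{2\varepsilon}K^2\Delta^2/2\ge k_\beta$. ∎

### D.2 Proof of Proposition 9

We use the construction of C.2, with $V$ concentrated in a window of constant width. This makes Lemma 6 tight up to a constant factor, although it moves the input by $\Theta(K)$ bits.

**Step 1: Parameters.** Set
$$v_0=\Big\lfloor\frac K{e^{\varepsilon/4}+e^{\varepsilon/2}}\Big\rfloor,\qquad a=\big\lfloor(e^{\varepsilon/4}-1)v_0\big\rfloor,\qquad z=K-a-v_0.$$
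For large $K$, we have $a+v_0\le e^{\varepsilon/4}v_0$ and $e^{\varepsilon/2}v_0\le z\le e^{3\varepsilon/4}v_0$. Let
$$\mu_A\propto\exp\big(\varepsilon U-\varepsilon|V-v_0|\big).$$
Then $J$ is an $\varepsilon$-ratio law. The statistics $U$ and $V$ are independent. Their laws are $P_U=\mathrm{Bin}(a,p)$, where $p=e^\varepsilon/(1+e^\varepsilon)$, and $P_V(v)\propto\binom{K-a}ve^{-\varepsilon|v-v_0|}$.

Each step away from $v_0$ multiplies $P_V$ by at most $e^{-\varepsilon}z/v_0\le e^{-\varepsilon/4}$. Hence
$$P_V(v)\le e^{-\varepsilon|v-v_0|/4}.\tag{7}$$

**Step 2: A bound on $F$.** Fix $0\le u\le a$, and consider $P_V(v)/\binom K{u+v}$. A step upward from $v\ge v_0$ multiplies it by
$$e^{-\varepsilon}\,\frac{K-a-v}{K-u-v}\cdot\frac{u+v+1}{v+1}\le e^{-\varepsilon}(1+a/v_0)\le e^{-3\varepsilon/4}.$$
A step downward from $v\le v_0$ multiplies it by
$$e^{-\varepsilon}\,\frac v{u+v}\cdot\frac{K-u-v+1}{K-a-v+1}\le e^{-\varepsilon}(1+a/z)\le e^{-3\varepsilon/4}.$$
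With $g(u)=P_U(u)/\binom K{u+v_0}$, it follows that
$$\frac{P_U(u)P_V(v)}{\binom K{u+v}}\le g(u)\,e^{-3\varepsilon|v-v_0|/4}.\tag{8}$$

Let $p'=1/(1+e^{-7\varepsilon/8})<p$ and $u_1=\lceil p'a\rceil$. For $u_1\le u<a$,
$$\frac{g(u+1)}{g(u)}=e^\varepsilon\,\frac{a-u}{u+1}\cdot\frac{u+v_0+1}{K-u-v_0}\le e^\varepsilon e^{-7\varepsilon/8}e^{-\varepsilon/4}=e^{-\varepsilon/8}.$$
So a maximizer $u_0$ of $g$ satisfies $u_0\le u_1$, and $g(u)\le g(u_0)e^{-\varepsilon(u-u_1)_+/8}$.

For a constant $\kappa\in(0,1]$ to be chosen, put $N=\lceil2^Kg(u_0)/\kappa\rceil$. Since $\sum_ug(u)\binom K{u+v_0}=1$, we have $2^Kg(u_0)\ge1$, and so $N\le2^{K+1}g(u_0)/\kappa$. Summing (8) over $u+v=m$ gives
$$F(m)\le\kappa C_1e^{-\varepsilon(m-v_0-u_1)_+/8},\qquad C_1=\sum_{k\in\mathbb Z}e^{-5\varepsilon|k|/8}.\tag{9}$$

**Step 3: The words.** Put $D=\lfloor(p-p')a/2\rfloor=\Theta(K)$. Call $m$ *heavy* if $F(m)>K^{-2}$. By (9), for large $K$ every heavy $m$ is less than $v_0+u_1+D/2$. Hoeffding's inequality and (7) give
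$$\mathbb P(U+V\text{ is heavy})\le\mathbb P(U<u_1+D)+\mathbb P(V<v_0-D/2)\le e^{-c_1K},$$
where $c_1>0$ depends only on $\varepsilon$.

Fix $x$. By (6), the expected number of heavy $d_j$ is at most $K^2e^{-c_1K}$. For $L=\lceil2/c_1\rceil$, the probability that at least $L$ are heavy is at most $(K^2e^{-c_1K})^L\le4^{-K}$.

The remaining terms $F(d_j)$ are at most $K^{-2}$, and their sum has mean $1-o(1)$. It deviates from its mean by more than $K^{-1/4}$ with probability at most $2\exp(-K^{3/2}/3)$. A union bound therefore gives words with
$$\Big|\sum_jF(d_j)-1\Big|\le L\kappa C_1+o(1)\qquad\text{for every }x.$$
Choose $\kappa$ so that the right side is at most $\gamma\tanh(\varepsilon/2)$ for large $K$.

**Step 4: The mechanism.** Set $M(j,A\mid x)=(1-\gamma)2^KJ(x,(j,A))$, and give the remaining probability to $\bot$. By (5),
$$\gamma\big(1-\tanh(\varepsilon/2)\big)\le M(\bot\mid x)\le\gamma\big(1+\tanh(\varepsilon/2)\big).$$
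These two bounds have ratio $e^\varepsilon$, so $M$ is $\varepsilon$-DP.

Using (7), fix a constant $T$ with $\mathbb P(|V-v_0|>T)\le\gamma/2$. Let
$$E=\{U\ge u_1+D,\ |V-v_0|\le T\}.$$
Then $J_M(E)=(1-\gamma)J(E)\ge1-2\gamma$ for large $K$.

**Step 5: More private mechanisms.** Let $M'$ be $(\varepsilon-\Delta)$-DP. Since $P_U(u)\propto\binom aue^{\varepsilon u}$, Lemma 6 and the bound on $N$ give, for $u\ge u_1+D$,
$$J_{M'}(U=u,V=v)\le\frac2\kappa\,e^{-\Delta D}\,P_U(u)\,\frac{\binom K{u_0+v}}{\binom K{u_0+v_0}}.$$
For $|v-v_0|\le T$, the last ratio is at most $(K/(v_0-T))^T=O(1)$. Summing over $u$ and over the $2T+1$ values of $v$ gives $J_{M'}(E)\le Ce^{-\Delta D}$. ∎

### D.3 Proof of Theorem 8(c)

Apply Proposition 9 with $\gamma=\beta/4$. For a constant $\theta\in(0,c/2]$, let $(M^*,\varepsilon_K)$ maximize
$$J_{M'}(E)\,e^{-\theta Kt}$$
over the compact set of pairs $(M',t)$ with $0\le t\le\varepsilon$ and $M'$ being $t$-DP. Put $p^*=J_{M^*}(E)$ and $r=K(\varepsilon-\varepsilon_K)$. Proposition 9 gives
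$$1-\beta/2\le p^*e^{\theta r}\le Ce^{-cr/2}.$$
Thus $r$ is bounded by a constant that does not depend on $\theta$. Taking $\theta$ small enough ensures $p^*\ge1-\beta$.

By maximality, every $(\varepsilon_K-\Delta)$-DP mechanism with $0\le\Delta\le\varepsilon_K$ satisfies
$$J_{M'}(E)\le p^*e^{-\theta K\Delta}.\tag{10}$$
In particular, $\varepsilon_K$ is the smallest privacy parameter of $M^*$.

Set $n_0=32\log(1/\beta)$, $B=\sqrt{n_0}\max\{1,\log(1/\beta)\}/\theta$ and $\Delta=B/(K\sqrt n)$.

If $n<n_0$, reject when the first run lies in $E$. The power is $p^*\ge1-\beta$, and (10) bounds the level by $e^{-\theta B/\sqrt n}\le\beta$.

If $n\ge n_0$, the gap between $p^*$ and the bound in (10) is at least $\frac14\min\{1,\theta B/\sqrt n\}$. Reject when the frequency of $E$ exceeds their midpoint. By Hoeffding's inequality, both error probabilities are at most $\exp(-\min\{n,\theta^2B^2\}/32)\le\beta$. ∎

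### D.4 Proof of Proposition 10

Put $q=(1-\delta)/(1+e^\varepsilon)$, and define $\theta>0$ by $(1-q)/q=e^{\varepsilon+4\theta}$. The mechanism draws $W\in\{0,\dots,K\}$ with $\mathbb P(W=m)\propto e^{-\theta|m-qK|}$. It then outputs $x$ with a uniformly random set of $W$ bits flipped. We have $q_K:=\mathbb EW/K=q+O(1/K)$ and $\mathrm{Var}(W)=O(1)$.

Let $x,x'$ differ in bit $i$. If $y_i=x_i$ and $|x\oplus y|=m$, then
$$\frac{M(y\mid x)}{M(y\mid x')}\ge e^{-\theta}\,\frac{K-m}{m+1}.$$
This is at least $e^{\varepsilon+2\theta}$ when $m/K$ is in a small fixed neighborhood of $q$. The symmetric statement holds when $y_i=x'_i$. All other outputs have total probability $e^{-\Omega(K)}$ under both inputs.

Hence, for $0\le t\le\varepsilon+2\theta$, the least $\delta'$ for which $M$ is $(t,\delta')$-DP is
$$1-q_K-e^tq_K+O(e^{-cK})$$
for some $c>0$. It follows that $\varepsilon_K=\log\frac{1-q_K-\delta}{q_K}+O(e^{-cK})$.

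Guess $x_i=y_i$ for every $i$. For any $(t,\delta)$-DP mechanism, the expected fraction $\bar p$ of correct guesses satisfies $\bar p\le e^t(1-\bar p)+\delta$.

The empirical Bernstein inequality [23] gives a level-$\beta$ lower bound $\underline p$ on the mean of i.i.d. variables in $[0,1]$. It subtracts
$$\sqrt{2\hat\sigma^2\log(2/\beta)/n}+\frac{7\log(2/\beta)}{3(n-1)}$$
from the sample mean, where $\hat\sigma^2$ is the sample variance. Apply it to the fractions from the $n$ runs, and report the least $t\ge0$ with $\underline p\le e^t(1-\underline p)+\delta$.

On $M$, the fraction has variance $O(1/K^2)$. Chebyshev's and Markov's inequalities give $\underline p\ge1-q_K-O(1/(K\sqrt n)+1/n)$ with probability at least $1-\beta$. The reported value is nondecreasing in $\underline p$ and Lipschitz on $(-\infty,1-q/2]$, so the claim follows. ∎
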